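# The Exact Gap of the Linear Relaxation for Weighted Plant Location

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

For the problem of opening at most K plants, Cornuejols, Fisher and Nemhauser [5] showed that the greedy solution is within relative error 1/e of the linear programming bound. Cornuejols and Thizy [7, Theorem 1] extended this result to sites with weights w_j and a budget K. Their bound on the error is ∏(1 − w_j/K), the product being taken over the chosen sites. If all weights are at most K/p, this guarantees an error of at most e^{−(1−1/p)}, which is no guarantee when p = 1.

Wolsey [15] obtained a constant factor by also considering a single site. Tang et al. [14] showed that this heuristic reaches the fraction 0.357 of an upper bound which is at least the linear programming value. The ratio of the fractional to the integer optimum is therefore at most about 2.8, the best published bound that we know. For coverage problems, Amanatidis, Birmpas and Markakis [2] bounded the same ratio by 2e/(e − 1).

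Here we determine the worst case exactly. If p is a positive integer and all weights are at most K/p, a randomized polynomial heuristic has expected relative error at most

$$\left(\frac{p}{p+1}\right)^p$$

with respect to the linear relaxation. Even an optimal solution admits no smaller bound (Theorem 1). In particular, when the weights are merely at most K, the worst ratio of the fractional to the integer optimum is exactly 2.

| p | 1 | 2 | 3 | large |
|---|---|---|---|---|
| error bound from [7] | 1 | 0.607 | 0.513 | e^{−1}(1 + 1/p + …) |
| exact worst case | 0.5 | 0.444 | 0.422 | e^{−1}(1 + 1/(2p) + …) |

Section 3 shows that, for the Lagrangian dual used in [7], the new bound is exact when p = 1 and exact up to O(p^{−3/2}) in general. That section also extends the zero-one bound [7, Theorem 2] to unequal weights, with a correction for the unused budget. Section 4 gives a deterministic heuristic whose guarantee is the best possible for p = 1 and within O(p^{−2}) of it in general.

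These results compare a solution with the value of a relaxation. Comparison with the integer optimum is a different question. There, partial enumeration achieves the factor 1 − 1/e [10, 13], which cannot be improved unless P = NP [9], but it does not bound the gap studied here.

**The weighted plant location problem and its relaxations**

There are m clients and n sites. Serving client i from site j is worth c_ij. As in [7], we call the c_ij costs, although they are maximized. We assume K > 0 and 0 ≤ w_j ≤ K throughout. The problem is

$$z=\max\sum_{i,j}c_{ij}x_{ij}$$

subject to

$$\sum_j x_{ij}=1\quad\text{for all } i, \tag{1}$$

$$\sum_j w_jy_j\le K, \tag{2}$$

$$0\le x_{ij}\le y_j\le 1\quad\text{for all } i,j, \tag{3}$$

$$y_j\ \text{integral for all } j. \tag{4}$$

Let z_L(B) be the optimal value when (4) is dropped and K is replaced by B in (2), and put z_L = z_L(K). Let z_D be the value of the Lagrangian dual obtained by dualizing (1) and keeping (2)–(4). Then z ≤ z_D ≤ z_L.

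Values are measured from the reference value z_R = Σ_i min_j c_ij. Subtracting its minimum from each row changes none of the differences below, so in the proofs of Theorems 1 and 2 we take c_ij ≥ 0 and z_R = 0. A set S of open sites then has value

$$f(S)=\sum_i\max_{j\in S}c_{ij},\qquad f(\emptyset)=0 .$$

An empty solution can always be replaced by any single site.

## 2. The weighted plant location problem: worst-case analysis of a rounding algorithm

**Cutting a fractional solution**

Let y ≥ 0 satisfy Σ w_j y_j ≤ K. The *cut of y at p + 1* is constructed as follows. Discard the sites with y_j = 0. If Σ y_j < p + 1, add a fictitious site, with zero weight and zero costs, that carries the missing mass. List the sites by non-increasing weight, and let T be the initial segment with

$$\sum_{j\in T}y_j=p+1 .$$

To obtain equality we may have to replace one site by two identical copies, sharing its variables proportionally. The copies are treated as distinct sites.

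Let L be the set of remaining sites and v the least weight in T. Then

$$w_j\ge v\ \ (j\in T),\qquad w_j\le v\ \ (j\in L),\qquad (p+1)v\le K. \tag{5}$$

Cutting fractional mass in order of weight is a device of Shmoys and Tardos [12].

**The rounding heuristic**

Suppose that w_j ≤ K/p for all j, and let B ≥ K. The main case is B = K.

*Step 1.* Find an optimal solution (x\*, y\*) for z_L(B). Cut y = (K/B)y\* at p + 1.

*Step 2.* Make p independent draws from T, with probabilities proportional to y_j. Open the sites drawn.

*Step 3.* If L is not empty, make an infinite sequence of independent draws from L, with probabilities proportional to y_j. Open each site drawn if it is not yet open and fits in the unspent budget.

Any p sites fit in the budget, so the solution is feasible. In Step 3 only the first appearance of a site matters. That step can therefore be executed with at most n draws without replacement, and the heuristic is polynomial.

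**Theorem 1:** Let p be a positive integer, let w_j ≤ K/p for all j, and let B ≥ K. The expected value z̄ of the rounding heuristic satisfies

$$z_L(B)-\bar z\ \le\ \left(1-\frac{K}{(p+1)B}\right)^p\big(z_L(B)-z_R\big). \tag{6}$$

For every p and every value of B/K the constant is the best possible. This remains true if z̄ is replaced by the optimum z, the costs are zero-one, and the weights are equal and at most αK, for any given α with 1/(p + 1) < α ≤ 1/p.

**Proof:** We begin with the validity of (6). It rests on the following claim.

*Let 0 ≤ x_j ≤ y_j for all j, and let t = Σ x_j ≤ 1. Then*

$$\Pr[\text{no site with } x_j>0 \text{ is opened}]\le\left(1-\frac{t}{p+1}\right)^p . \tag{7}$$

Scale the weights so that K = p. Then w_j ≤ 1 and v ≤ p/(p + 1). For the analysis only, *mark* each draw of site j independently with probability x_j/y_j. Put

$$a=\sum_{j\in L}x_j,\qquad P=p+1-t+a,\qquad q=\frac{P-a}{P}.$$

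The p draws of Step 2 are all unmarked with probability (P/(p + 1))^p. We condition on this event until (7) is proved.

Call a draw of Step 3 a *hit* if it is marked and its site is open immediately after the draw. Let Q be the probability that there is no hit. Since qP = p + 1 − t, it suffices to show that

$$Q\le q^p. \tag{8}$$

This is trivial if a = 0. Otherwise define

$$Y=\sum_{j\in L}y_j,\qquad \beta=\frac1a\sum_{j\in L}x_jw_j,\qquad \eta=\frac1a\sum_{j\in L}(y_j-x_j)w_j,\qquad \Gamma=1+\eta .$$

Note that β ≤ v < 1 ≤ Γ. A draw from L is marked with probability a/Y. Its expected weight, counting a marked draw as zero, is aη/Y.

a) *The budget left by Step 2.* Let D_k be 1 minus the weight of the k-th draw from T. Under our conditioning, D_1, …, D_p are independent and identically distributed in [0, 1 − v]. Step 2 leaves a budget of at least D_1 + … + D_p.

We have Σ_T y_j w_j ≤ p − a(β + η), and w_j ≥ β on T. Hence the mean μ of D_k satisfies

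$$
\begin{aligned}
P\mu&=\sum_{j\in T}(y_j-x_j)(1-w_j)\\
&\ge 1+a(\beta+\eta)-(t-a)(1-\beta)\\
&=a\Gamma+(1-t)+t\beta .
\end{aligned}
$$

Since t ≤ 1 and 1 ≥ β(p + 1)/p, we have (1 − t) + tβ ≥ β(p + 1 − t)/p. Dividing by P,

$$\mu\ \ge\ (1-q)\Gamma+\frac{q\beta}{p}. \tag{9}$$

b) *Releasing this budget in p rounds.* We follow the beginning of Step 3 by means of an account h, initially 0. In round k, add D_k to h. Then, as long as h > v, examine the next draw of Step 3. If it is marked, declare *success* and stop altogether. If it is unmarked, subtract its weight from h, even when its site was already open.

Each round ends with probability one. The account always lies in [0, 1], and it lies in [0, v] at the end of an unsuccessful round. It never exceeds the actual unspent budget. Every site examined therefore fits, and a success is a hit.

Let U_k be the probability of no success in the first k rounds. Consider the potential equal to Γ − h before success and to 0 afterwards, and let V_k be its expectation after k rounds. Then U_0 = 1, V_0 = Γ and V_k ≤ ΓU_k.

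Adding D_{k+1} lowers the expected potential by μU_k. A draw made at level h ≤ 1 does not raise it, because Γ − h ≥ η gives

$$\left(1-\frac aY\right)(\Gamma-h)+\frac{a\eta}{Y}\le\Gamma-h .$$

The potential is bounded, so V_{k+1} ≤ V_k − μU_k. By (9) and V_k ≤ ΓU_k,

$$V_{k+1}\le q\left(V_k-\frac\beta p\,U_k\right).$$

Dividing by q^{k+1} and summing over k yields

$$\frac{V_p}{q^p}\le\Gamma-\frac\beta p\sum_{k=0}^{p-1}\frac{U_k}{q^k}. \tag{10}$$

c) *The rest of Step 3.* We show that

$$(\Gamma-\beta)\,Q\le V_p. \tag{11}$$

Condition on a history of p unsuccessful rounds ending with account h. The later draws are independent of this history, and the unspent budget is at least h. Let Q′ be the conditional probability that no later draw is a hit.

For j ∈ L with x_j > 0, let N_j count the later draws made when no hit has yet occurred and the unspent budget is at least w_j. With probability x_j/Y, such a draw is a marked draw of j, and it is then the first hit. Therefore

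$$\sum_j \frac{x_j}{Y}\,\mathbb E N_j\le 1-Q'. \tag{12}$$

In particular N_j is finite with probability one.

The unmarked draws among these N_j draws have expected total weight (aη/Y)𝔼N_j, by Wald's identity. If no hit ever occurs, only unmarked draws open sites, and the unspent budget ends below w_j. In that event the total weight is at least h − w_j. Thus

$$Q'(h-w_j)\le \frac{a\eta}{Y}\,\mathbb E N_j .$$

Multiply by x_j/a, sum over j, and use (12):

$$Q'(h-\beta)\le\eta(1-Q')\le(\Gamma-h)(1-Q').$$

This says that (Γ − β)Q′ ≤ Γ − h. Averaging over the histories gives (11).

d) *A product inequality.* For 1 ≤ k ≤ p − 1,

$$Q\le U_p\le U_kU_{p-k}. \tag{13}$$

The first inequality holds because a success is a hit. For the second, suppose that k rounds have ended without success, with account h ≥ 0. Let ξ be the total weight of the subsequent draws that precede the first marked one. The remaining rounds are all unsuccessful exactly when

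$$h+D_{k+1}+\dots+D_p-\xi\le v .$$

The variables D_{k+1}, …, D_p and ξ are independent of the past. The probability of this event is therefore largest when h = 0, and it then equals U_{p−k}. (This is the "new better than used" property of cumulative damage processes; see Esary, Marshall and Proschan [8].)

e) *Proof of (8).* Suppose that Q > q^p, and put u_k = U_k/q^k. By (13), u_k u_{p−k} ≥ 1, so u_k + u_{p−k} ≥ 2 for 1 ≤ k ≤ p − 1. Since u_0 = 1, the sum in (10) is at least p. Now (10) and (11) give

$$(\Gamma-\beta)Q\le V_p\le(\Gamma-\beta)q^p,$$

a contradiction. This proves (8), and with it (7).

f) *From (7) to (6).* We decompose the costs into levels, as in [6]. Fix a client i and a level θ > 0. Apply (7) with x_j = (K/B)x\*_ij if c_ij ≥ θ, and x_j = 0 otherwise. Then t ≤ K/B. The function 1 − (1 − t/(p + 1))^p is concave on [0, 1] and vanishes at 0. Hence the set S of open sites satisfies

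$$\Pr\Big[\max_{j\in S}c_{ij}\ge\theta\Big]\ \ge\ \left[1-\Big(1-\frac{K}{(p+1)B}\Big)^p\right]\sum_{j:\,c_{ij}\ge\theta}x^*_{ij}.$$

Integrating over θ and summing over i gives (6).

We turn to the sharpness of the constant, using instances of the kind found in [5]. Take n sites of a common weight w with K/(p + 1) < w < αK. Let r = ⌈nw/B⌉, which is less than n for large n. Create one client for each set of r sites, with c_ij = 1 if j belongs to that set and c_ij = 0 otherwise.

Here z_R = 0, and the solution y_j = 1/r shows that z_L(B) = m. A feasible integer solution has at most p sites, so

$$\frac{z_L(B)-z}{z_L(B)}\ \ge\ \binom{n-p}{r}\Big/\binom nr\ \longrightarrow\ \Big(1-\frac wB\Big)^p\qquad(n\to\infty).$$

Letting w decrease to K/(p + 1) completes the proof. ∎

**Corollary 1:** Every problem (1)–(4) with 0 ≤ w_j ≤ K satisfies

$$z_L-z_R\le 2\,(z-z_R),$$

and the factor 2 cannot be lowered. In particular, the natural linear relaxation of budgeted maximum coverage, with no set costing more than the budget, has integrality gap exactly 2.

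## 3. The Lagrangian bound and the covering problem

Since z_D ≤ z_L, Theorem 1 with B = K gives, for weights at most K/p,

$$z_D-z\ \le\ z_D-\bar z\ \le\ \Big(\frac p{p+1}\Big)^p(z_D-z_R). \tag{14}$$

The Lagrangian problem keeps y integral, so the instances of Section 2 do not show that (14) is sharp. Other instances show that little is lost.

**Property 1:** Let ε_p be the supremum of (z_D − z)/(z_D − z_R) over all problems with weights at most K/p and z_D > z_R. Then ε_1 = 1/2, and as p → ∞,

$$\varepsilon_p=\Big(\frac p{p+1}\Big)^p-O(p^{-3/2})=\frac1e+\frac1{2ep}+O(p^{-3/2}).$$

**Proof:** The upper bounds are (14). For the lower bounds, let (x, y) satisfy (1) and (3), where y is a convex combination of zero-one solutions y^k of (2). Then (x, y) is the same combination of the points (x^k, y^k), where x^k_ij = x_ij y^k_j/y_j and 0/0 = 0. These points satisfy (2)–(4). Hence z_D is at least the value of x.

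For p = 1, take two clients and zero-one costs. One site of weight K covers only the first client, and N sites of weight K/N cover only the second. Then z = 1 and z_R = 0. Combine the heavy site, with coefficient 1 − 1/N, and the set of all light sites, with coefficient 1/N. This gives z_D ≥ 2 − 1/N, so ε_1 = 1/2.

For large p, take N sites of weight K/p (type 1) and N sites of weight K/(p + 1) (type 2). A maximal feasible set consists either of p sites or of p + 1 sites of type 2. Put

$$\theta=\frac3{\sqrt p},\quad M_1=\theta p,\quad M_2=(1-\theta)(p+1),\quad M=M_1+M_2,\quad \delta=\frac{M_1}{M_2},\quad \epsilon=\frac1{M-1}.$$

Let y spread the masses M_1 and M_2 uniformly over the two types. This y is a convex combination of feasible sets.

There are two classes of clients, σ = ±1. Class σ has one client for each set made of a fraction (1 + σ)/M of the sites of type 1 and a fraction (1 − σδ)/M of the sites of type 2, the numbers being rounded up. A client yields its value only when served from its set. Values are equal within a class and total 1/2 in each class. Every client's set has y-mass at least 1, so z_D = 1, while z_R = 0.

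As N → ∞, the value missed by k sites of type 1 and l sites of type 2 tends to

$$\frac12\sum_{\sigma=\pm1}\Big(1-\frac{1+\sigma}M\Big)^k\Big(1-\frac{1-\sigma\delta}M\Big)^l=\Big(1-\frac1M\Big)^{k+l}G\cosh\phi ,$$

where

$$G=(1-\epsilon^2)^{k/2}(1-\delta^2\epsilon^2)^{l/2},\qquad \phi=k\,\mathrm{artanh}\,\epsilon-l\,\mathrm{artanh}(\delta\epsilon).$$

We have ϵ ∼ 1/p and δ ∼ 3/√p, so ln G ≥ −(k + 10)ϵ² for large p. There are three cases.

- If k + l = p and k ≤ 10√p, then G cosh φ ≥ 1 − O(p^{−3/2}).
- If k + l = p and k > 10√p, then φ ≥ kϵ/2. Hence ln cosh φ ≥ k²ϵ²/16, and G cosh φ ≥ 1.
- If k = 0 and l = p + 1, then cosh φ ≥ 1 + 4/p, and (1 − 1/M) G cosh φ ≥ 1.

In each case the missed value is at least (1 − 1/M)^p − O(p^{−3/2}). Since M = p + 1 − θ, this equals (p/(p + 1))^p − O(p^{−3/2}). ∎

With zero-one costs, problem (1)–(4) asks for columns that cover as many rows as possible within the budget. Write H_k = 1 + 1/2 + … + 1/k, with H_0 = 0, and

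$$\gamma_d=\max_{0\le k\le d}\frac kd\,(H_d-H_k).$$

The maximum occurs at the least k with H_d − H_k ≤ 1. For unit weights and at most d ones per column, [7, Theorem 2] states that γ_d is the exact worst error of the greedy heuristic relative to z; see also [3]. Chvatal's pricing argument [4] carries this bound over to z_L and to unequal weights.

**Property 2:** Let the costs be zero-one, with at most d ones per column, and let the weights be positive. Starting with no row covered, repeatedly choose a column that covers the most new rows per unit of weight, this ratio being positive. If the chosen columns have total weight W, with 0 < W ≤ K, and cover z_G rows, then

$$z_G\ \ge\ \frac WK\,(1-\gamma_d)\,z_L .$$

**Proof:** First, γ_ν ≤ γ_{ν+1} for all ν. Indeed, let k attain γ_ν and put h = H_ν − H_k. If h ≤ ν/(ν + 1), then k(H_{ν+1} − H_k) ≥ kh(ν + 1)/ν. Otherwise

$$(k+1)(H_{\nu+1}-H_{k+1})=(k+1)h-\frac{\nu-k}{\nu+1}\ge \frac{kh(\nu+1)}{\nu}.$$

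Let λ be the ratio at the last step. The ratios do not increase. Set u_i = 1 − λ/λ′ if row i was first covered at a step with ratio λ′, and u_i = 0 if it was never covered. Then u ≥ 0 and Σ u_i = z_G − λW.

Let A be a set of ν ≥ 1 rows of column j, listed in order of covering with the uncovered rows last. Put t = λw_j. Consider the r-th row from the end. At the step that covered it, or at the last step if none did, column j had ratio at least r/w_j. That row therefore has u_i ≥ 1 − t/r, and

$$t+\sum_{i\in A}u_i\ \ge\ t+\sum_{r=1}^{\nu}\Big(1-\frac tr\Big)^+\ \ge\ \nu(1-\gamma_d).$$

The last inequality holds because the middle expression is minimized over t ≥ 0 at an integer k ≤ ν, where it equals ν − k(H_ν − H_k). The outer inequality also holds when A is empty.

Take an optimal solution (x, y) for z_L and apply this to A = {i : c_ij = 1, x_ij > θ}. Integrate over 0 ≤ θ ≤ y_j and sum over j. Using λW ≤ z_G, we obtain

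$$(1-\gamma_d)z_L\le\lambda K+\sum_iu_i=z_G+\lambda(K-W)\le\frac KW\,z_G .\qquad∎$$

## 4. A deterministic greedy heuristic

The cut of Section 2 also serves to analyze a deterministic heuristic that solves no linear program. The heuristic combines a weight threshold with two known ideas: adding one site to a greedy prefix, due to Yaroslavtsev, Zhou and Avdiukhin [16], and the pipage rounding of Ageev and Sviridenko [1].

The function f is nondecreasing and submodular [11]. Write ρ_j(S) = f(S ∪ {j}) − f(S). Let (x, y) be optimal for z_L, and let u_i be the contribution of client i to f(S). From c_ij ≤ u_i + (c_ij − u_i)^+, (1) and (3), we get

$$z_L\le f(S)+\sum_jy_j\rho_j(S)\qquad\text{for every } S. \tag{15}$$

A vector ξ ∈ [0, 1]^n stands for the random set containing each site j independently with probability ξ_j. Its expected value is F(ξ) and its weight is Σ w_j ξ_j. The vector representing the union of two independent such sets is written ξ ⊕ ξ′, and its weight is at most the sum of the two weights. Sets are identified with zero-one vectors.

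**Threshold greedy algorithm with r rounds**

Run the following steps for each v ∈ {0, w_1, …, w_n} with v ≤ K/(r + 1), and keep the best solution. Call j *light* if 0 < w_j ≤ v, and put b = (K − v)/r.

*Step 1.* Let ξ be the set of sites of weight zero. Perform Steps 2–4 r times.

*Step 2.* Order the light sites greedily, by gain per unit of weight, for the function S ↦ F(ξ ⊕ S). For u ≥ 0, let π(u) take the light sites in this order up to total weight u, the last one fractionally. If their total weight is less than u, it takes them all.

*Step 3.* Among the vectors ξ ⊕ π((b − w_j)^+) ⊕ {j} with w_j ≥ v, choose one of largest value F. Call it ξ.

*Step 4.* If ξ has two fractional coordinates, move them in opposite directions at constant weight until one is integral. Choose the better of the two endpoints.

*Step 5.* Round up the remaining fractional coordinate, if there is one.

By submodularity F is convex along the segment in Step 4, so that step does not lower F. At most two coordinates are ever fractional, and they are light. Each value of F thus requires at most four values of f, and the algorithm is polynomial.

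**Theorem 2:** Let r be a positive integer. Suppose either that r = 1 and all weights are at most K, or that all weights are at most K/(r + 1). Then the threshold greedy algorithm returns a feasible solution, whose value z_T satisfies

$$z_L-z_T\le\Big(\frac r{r+1}\Big)^r(z_L-z_R).$$

**Proof:** A round in which the chosen site has w_j ≤ b adds weight at most b. If all rounds are of this kind, the final weight is at most rb + v = K. This covers the second hypothesis, because b ≥ K/(r + 1). If r = 1 and w_j > b, then j is the only open site of positive weight. So the solution is feasible in all cases.

Cut the vector y of (15) at r + 1, obtaining T, L and v, and consider the run with this v. It suffices to show that each round raises F by at least (z_L − F(ξ))/(r + 1).

Put ℓ = b − v ≥ 0 and s = Σ_L w_j y_j. Define

$$\Delta(u)=F(\xi\oplus\pi(u))-F(\xi).$$

This function is piecewise linear, nondecreasing and concave, with Δ(0) = 0. Let λ be its right derivative at ℓ. Let ρ̄_j be the expectation of ρ_j(S) for the random set S = ξ ⊕ π(ℓ). The greedy rule and submodularity give ρ̄_j ≤ λw_j for j ∈ L. Taking expectations in (15),

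$$z_L-F(\xi)\le\Delta(\ell)+\lambda s+\sum_{j\in T}y_j\bar\rho_j. \tag{16}$$

For j ∈ T put u_j = (b − w_j)^+ ≤ ℓ. By submodularity, the increase g obtained in Step 3 satisfies

$$g\ge\Delta(u_j)+\bar\rho_j. \tag{17}$$

This also holds for a fictitious site, since then v = 0 and the right side vanishes. Moreover,

$$\sum_{j\in T}y_ju_j\ge(r+1)b-(K-s)=\ell+s .$$

If ℓ > 0, concavity gives

$$\sum_{j\in T}y_j\Delta(u_j)\ge(\ell+s)\frac{\Delta(\ell)}{\ell}\ge\Delta(\ell)+\lambda s .$$

If ℓ = 0, then every u_j is 0, so s = 0 and the outer inequality holds trivially. Multiply (17) by y_j, sum over T, and compare with (16). We obtain (r + 1)g ≥ z_L − F(ξ), as required. ∎

The proof applies to any nondecreasing submodular f with f(∅) = 0, and to any number z_L that satisfies (15) for some y ≥ 0 of weight at most K.

**Corollary 2:** For weights at most K, the factor 2 of Corollary 1 is achieved by a deterministic polynomial algorithm. For weights at most K/p, with p ≥ 2 an integer, the choice r = p − 1 gives relative error at most ((p − 1)/p)^{p−1}. This exceeds the exact worst case (p/(p + 1))^p by O(p^{−2}).

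We leave open whether a deterministic polynomial algorithm attains the exact constant of Theorem 1 for p ≥ 2.

## REFERENCES

1. A.A. Ageev and M.I. Sviridenko, "Pipage Rounding: A New Method of Constructing Algorithms with Proven Performance Guarantee", J. Comb. Optim. 8, 307–328 (2004).
2. G. Amanatidis, G. Birmpas and E. Markakis, "Coverage, Matching, and Beyond: New Results on Budgeted Mechanism Design", WINE 2016; arXiv:1610.00901, Lemma 3.3.
3. A. Badanidiyuru, R. Kleinberg and H. Lee, "Approximating Low-Dimensional Coverage Problems", SoCG 2012; arXiv:1112.0689.
4. V. Chvatal, "A Greedy Heuristic for the Set-Covering Problem", Math. Oper. Res. 4, 233–235 (1979).
5. G. Cornuejols, M.L. Fisher and G.L. Nemhauser, "Location of Bank Accounts to Optimize Float: An Analytic Study of Exact and Approximate Algorithms", Management Science 23, 789–810 (1977).
6. G. Cornuejols, G.L. Nemhauser and L.A. Wolsey, "A Canonical Representation of Simple Plant Location Problems and its Applications", SIAM J. Algebraic Discrete Methods 1, 261–272 (1980).
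7. G. Cornuejols and J.-M. Thizy, "Location Problems, Set Covering Problems and the Greedy Algorithm", Working Paper 25-80-81, Carnegie-Mellon University.
8. J.D. Esary, A.W. Marshall and F. Proschan, "Shock Models and Wear Processes", Ann. Probab. 1, 627–649 (1973).
9. U. Feige, "A Threshold of ln n for Approximating Set Cover", J. ACM 45, 634–652 (1998).
10. S. Khuller, A. Moss and J. Naor, "The Budgeted Maximum Coverage Problem", Inform. Process. Lett. 70, 39–45 (1999).
11. G.L. Nemhauser, L.A. Wolsey and M.L. Fisher, "An Analysis of Approximations for Maximizing Submodular Set Functions I", Math. Programming 14, 265–294 (1978).
12. D.B. Shmoys and É. Tardos, "An Approximation Algorithm for the Generalized Assignment Problem", Math. Programming 62, 461–474 (1993).
13. M. Sviridenko, "A Note on Maximizing a Submodular Set Function Subject to a Knapsack Constraint", Oper. Res. Lett. 32, 41–43 (2004).
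14. J. Tang, X. Tang, A. Lim, K. Han, C. Li and J. Yuan, "Revisiting Modified Greedy Algorithm for Monotone Submodular Maximization with a Knapsack Constraint", Proc. ACM Meas. Anal. Comput. Syst. 5, Article 8 (2021), Theorem 4.1.
15. L.A. Wolsey, "Maximising Real-Valued Submodular Functions: Primal and Dual Heuristics for Location Problems", Math. Oper. Res. 7, 410–425 (1982).
16. G. Yaroslavtsev, S. Zhou and D. Avdiukhin, "'Bring Your Own Greedy'+Max: Near-Optimal 1/2-Approximations for Submodular Knapsack", AISTATS 2020; arXiv:1910.05646.
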